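\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Attention Head Count and Transformer Approximation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of attention heads determines how efficiently a single-layer
transformer can retrieve several features of a sequence. Yu, Jiang, Bao, Yu and
Li showed that $D$ heads suffice for their generalized $D$-retrieval tasks, that
fewer heads require $\Omega(\epsilon^{-cT})$ parameters on sequences of length
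$T$, and that one head of dimension $Td$ also suffices. We give a short,
self-contained proof of all three statements. For the lower bound we count the
raw numerators and denominators of the softmax. These are additive, so tokens
shared by two inputs cancel exactly, and the case analysis of the original proof
disappears. Using sublevel sets also removes its local analysis of the target.
The argument needs no Hessian condition and gives an explicit inequality with a
larger exponent.
\end{abstract}

\section{Introduction}

Multi-head attention \citep{vaswani} lets a single layer look at several parts of
a sequence at once. \citet{yu} made the benefit quantitative. Their targets
combine $D$ minima, each taken over a constant fraction of the $T$ tokens. With
$D$ heads, such a target can be approximated at a rate whose exponent does not
depend on $T$. With $s<D$ heads of dimension $n$ and bounded weights, the
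exponent is at least of order $T/(ns)$.

The difficult part of their theorem is the lower bound. Its proof finds two
subsequences with nearly equal attention averages and then replaces the tokens
they share, so that the target can tell them apart. Averages behave badly under
this replacement. The proof therefore follows four partial averages per head,
discretizes the attention mass on a logarithmic scale, and estimates heavy and
light heads separately. Three further lemmas prepare segments along which the
target is monotone with a controlled slope.

In this work we show that these steps can be dropped. Before the softmax division,
the attention layer holds a sum of one vector per token. The difference of two
such sums does not change when shared tokens are replaced. We carry out the
counting on these sums and divide only once, at the end.

\paragraph{Contributions.}
First, we prove the lower bound in about a page, using only compactness, the
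intermediate value theorem and the pigeonhole principle.

Second, the same proof gives more. The denominator $(n+1)s+1$ in the exponent
becomes $(n+1)s$, the bound is non-asymptotic, and the Hessian assumption is not
needed.

Third, we derive both upper bounds from one reduction, with one formula for the
minimum in each case. This completes the proof of the whole theorem.

\section{Related Work}

Universal approximation by transformers is due to \citet{yun}, and \citet{jiang}
obtained rates for a single layer. The closest work is \citet{yu}, whose
Theorem~2 we reprove. We keep the outline of their lower bound: give each head a
token of maximal weight, find a basin that no head has chosen, count inputs in
that basin, replace shared tokens, and use the Lipschitz constant of the
feed-forward block. Our upper bounds are streamlined forms of their constructions.
No result of that paper is used as a black box.

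\citet{infoflow} give bounds of the same type for other targets. One of them, for
retrieving the token of a given rank with a single head, already has denominator
$n+1$ in its exponent. \citet{hsu} use the Erd\H{o}s--Szekeres theorem and a
volume argument to show that one head followed by linear classifiers cannot
compute both the minimum and the maximum unless its dimension or precision is
large. \citet{rajaraman} study head counts for Boolean functions. These results
concern different targets or models and do not state the theorem considered here.

Our tools are familiar from other settings. Summarizing part of the input by its
softmax numerator and denominator is standard in communication lower bounds for
attention \citep{sanford,peng}. Subtracting known items from a linear sketch to
expose further items is the usual augmented-indexing argument, as in
\citet{doba}. The limits of additive set representations were studied by
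\citet{wagstaff}.

\section{Preliminaries}

The setting is that of \citet{yu}. We write $[T]=\{1,\dots,T\}$ and
$a_+=\max\{a,0\}$.

\paragraph{Input and Output.}
An input is a sequence $X=(x(1),\dots,x(T))$ of tokens in $[0,1]^d$, and the
output is a real number.

\paragraph{Transformer Hypothesis Class.}
A transformer with $h$ heads of dimension $n$ has total dimension $E=nh$. It
consists of an encoder $P:[0,1]^d\times[T]\to\R^E$, a classification token
$\hat c_0\in\R^E$, matrices $W_{Q,j},W_{K,j},W_{V,j}\in\R^{n\times E}$ and
$W_O\in\R^{E\times E}$, a scale $\beta>0$ of arbitrary size, and a feed-forward
block $\hat F:\R^E\to\R$. Head $j$ gives token $x$ at position $t$ the weight
\[
  \lambda_j(x,t)=\exp\bigl(\beta\,(W_{Q,j}\hat c_0)^\top W_{K,j}P(x,t)\bigr),
\]
and the output is
\begin{equation}\label{eq:model}
  \hat H(X)=\hat F\left(\hat c_0+W_O\operatorname{Concat}_{j=1}^h
  \frac{\sum_{t}\lambda_j(x(t),t)\,W_{V,j}P(x(t),t)}{\sum_{t}\lambda_j(x(t),t)}
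  \right).
\end{equation}
For an integer $M\ge1$, let $\mathcal H(h,n,d,T,M)$ be the class of such models
with at most $M$ weights and biases in $P$ and $\hat F$. As in the proofs of
\citet{yu}, only nonzero parameters are counted.

\paragraph{Approximation Problem.}
Throughout, $0<\epsilon\le1$.
\begin{definition}[$\epsilon$-approximation]
A class \emph{$\epsilon$-approximates} $H$ if some member $\hat H$ satisfies
$\sup_X|\hat H(X)-H(X)|<\epsilon$.
\end{definition}

\section{Generalized $D$-Retrieval Tasks}

\paragraph{Target functions.}
The basic example is $\min_t x(t)+\max_t x(t)$ with $d=1$, which combines two
retrieved features. In general, $\mathcal F_D^{d,T}$ consists of the functions
\[
  H(X)=F_0\bigl(\bar z_1(X),\dots,\bar z_D(X)\bigr),\qquad
  \bar z_i(X)=\min_{t\in S_i}f_i(x(t)),
\]
where $f_i:[0,1]^d\to[0,1]$ is $C^2$, $F_0:[0,1]^D\to\R$ is $C^1$, and
$S_i\subseteq[T]$ has at least $T/4$ elements.

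\paragraph{Assumptions.}
The lower bound rests on the following two conditions.

\begin{assumption}[Model constraints]\label{as:model}
The encoder satisfies $\|P(x,t)\|_2\le1$. The block $\hat F$ is a two-layer
network with a $1$-Lipschitz activation. Its weights, and the entries of
$W_{Q,j},W_{K,j},W_{V,j},W_O$, lie in $[-1,1]$.
\end{assumption}

\begin{assumption}[Target constraints]\label{as:target}
Each $f_i$ has a unique minimizer $x^{(i)}$, and these $D$ points are distinct.
With $z_i=f_i(x^{(i)})$, no partial derivative of $F_0$ vanishes at
$(z_1,\dots,z_D)$.
\end{assumption}

\begin{remark}
\citet{yu} also require $\nabla^2f_i(x^{(i)})$ to be positive definite. We omit
this condition.
\end{remark}

\section{Approximation Rate of Generalized $D$-Retrieval Tasks}

The upper bounds assume a rate for the components of the target.

\begin{assumption}[Approximation of components]\label{as:comp}
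There are $C_0,\gamma>0$ such that, for every $\delta\in(0,1]$, the functions
$F_0,f_1,\dots,f_D$ are uniformly within $\delta$ of two-layer networks
$\Phi,\Psi_1,\dots,\Psi_D$ of width at most $C_0\delta^{-\gamma}$.
\end{assumption}

\begin{theorem}[Approximation rates of transformers]\label{thm:main}
Fix $d,T$ and $H\in\mathcal F_D^{d,T}$. There are constants $C,\ell>0$,
independent of $\epsilon$, for which the following hold.
\begin{enumerate}[label=(\arabic*)]
\item \textbf{$D$ heads.} Under Assumption~\ref{as:comp}, the class
$\mathcal H(D,2,d,T,M)$ $\epsilon$-approximates $H$ for all
$M>C\epsilon^{-\gamma}$.

\item \textbf{Fewer than $D$ heads.} Under Assumptions~\ref{as:model}
and~\ref{as:target}, suppose that $1\le s<D$ and that $\mathcal H(s,n,d,T,M)$
$\epsilon$-approximates $H$. Then, as $\epsilon\to0$,
\[
  M=\Omega(\epsilon^{-k}),\qquad k=\frac{T/4-s-D+1}{(n+1)s+1}-1 .
\]
More precisely, put $N=\min_i|S_i|-s-D+1$ and $m=(n+1)s$. If $N\ge1$, then
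\begin{equation}\label{eq:main}
  \Bigl\lfloor\frac{\ell}{3N\epsilon}\Bigr\rfloor^{N}
  \le\Bigl(1+\frac{4N(ns)^{5/2}M}{\epsilon}\Bigr)^{m},
\end{equation}
and hence $M=\Omega(\epsilon^{1-N/m})$.

\item \textbf{One large head.} Under Assumption~\ref{as:comp} with ReLU networks,
let $n\ge Td$ and let $\hat F$ be a five-layer ReLU network. Then
$\mathcal H(1,n,d,T,M)$ $\epsilon$-approximates $H$ for all
$M>C\epsilon^{-1-\gamma}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The assumptions are divided among the three parts as in \citet{yu}. In
particular, Assumption~\ref{as:model} is imposed only in part~(2), and $C$ may
depend on the target. The proof is in Appendix~\ref{app:proofs}.
\end{remark}

We illustrate the three parts with the target $\min_tx(t)+\max_tx(t)$.

\paragraph{Case (1): $D$ heads.}
One head concentrates on the smallest token and the other on the largest. The
feed-forward block adds their outputs.

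\paragraph{Case (2): fewer than $D$ heads.}
Take a grid of small tokens and a grid of large tokens. A single head gives its
greatest weight to one token, say a large one. Keep that token in the input and
scale its weight to $1$. The softmax denominator is now at least $1$, and every
small token contributes a bounded vector in $\R^{n+1}$ to the numerator and
denominator. Give each free position its own supply of small tokens. Two different
ways of filling these positions must have well-separated sums: after their shared
tokens are replaced by large ones, the difference of the sums is the same as
before, but the two minima differ. Inequality~\eqref{eq:main} says that all these
separated sums fit in a box.

This is where the original proof is shortened. Replacing shared tokens is now
an identity, valid for heavy and light heads alike. The tokens need no ordering
along a segment, since disjoint sets of numbers have different minima. Finally,
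we define basins as sublevel sets, so a token outside a basin can never beat a
token inside it, and we space the tokens directly by their target values. No
estimate of a slope is needed.

\paragraph{Case (3): one large head.}
Uniform attention passes the whole sequence to the feed-forward block, which
computes the extrema by counting thresholds.

\section{Conclusion}

The head-count theorem of \citet{yu} has a short elementary proof. With fewer
heads than features, some feature must be read from a bounded sum in dimension
$(n+1)s$. A sum from which a minimum can be read must separate all the inputs in
our construction, and counting them gives the lower bound.

\paragraph{Limitations.}
Like the original theorem, our result concerns one attention layer, and the lower
bound needs bounded weights in the feed-forward block. We do not claim that the
exponent in part~(2) is optimal. We do not address the multi-layer conjecture of
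\citet{yu}.

\appendix

\section{Proof of the Main Theorem}\label{app:proofs}

Parts (1) and (3) share a reduction. Let $K=\max_{[0,1]^D}\|\nabla F_0\|_1$ and
$\delta=\epsilon/(2+3K)$, and take $\Phi,\Psi_i$ from Assumption~\ref{as:comp}.
Replace $\Psi_i$ by $(\Psi_i+\delta)/(1+2\delta)$, which takes values in $[0,1]$
and is within $2\delta$ of $f_i$. Put $\mu_i=\min_{t\in S_i}\Psi_i(x(t))$. It
suffices for the model to output $\Phi(w)$ for some $w=w(X)$ with
\begin{equation}\label{eq:goal}
  w_i\in[0,1],\qquad |w_i-\mu_i|\le\delta\qquad(i\in[D]).
\end{equation}
Indeed, then $|w_i-\bar z_i(X)|\le3\delta$, and
\[
  |\Phi(w)-H(X)|\le|\Phi(w)-F_0(w)|+|F_0(w)-H(X)|\le(1+3K)\delta<\epsilon .
\]

\subsection{Proof of Theorem~\ref{thm:main}\,(1)}

\paragraph{Proof Sketch.}
Head $i$ computes a soft minimum, with a penalty on positions outside $S_i$.

\begin{proof}
Let the $i$-th two-dimensional block of $P(x,t)$ be
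$(\Psi_i(x),\,2\cdot\one[t\notin S_i])$, and let $W_{K,i}=W_{V,i}$ project onto
this block. Take $\hat c_0=e_1$, $W_{Q,i}\hat c_0=(-1,-1)^\top$, $W_O=I$ and
$\beta=T/\delta$. The weights of head $i$ are proportional to $e^{-\beta b_t}$,
where
\[
  b_t=\Psi_i(x(t))-\mu_i+2\cdot\one[t\notin S_i]\ \ge\ |\Psi_i(x(t))-\mu_i| .
\]
Some $b_t$ is zero, so $\sum_te^{-\beta b_t}\ge1$. The first output coordinate
$w_i$ of the head is an average of the numbers $\Psi_i(x(t))\in[0,1]$, and
\[
  |w_i-\mu_i|\le\sum_t b_te^{-\beta b_t}\le T/\beta=\delta .
\]
This is \eqref{eq:goal}. Let $\hat F$ subtract $\hat c_0$, select $w$ and apply
$\Phi$; the first two operations merge into the first layer of $\Phi$. The model
has $O(\delta^{-\gamma})$ parameters.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}\,(2)}

\paragraph{Proof Sketch.}
We choose well-spaced tokens in each basin and fix one heaviest token for each
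head. In a basin that contains none of the fixed tokens, different selections must
have separated sums. We then count the selections.

\begin{proof}
It suffices to prove \eqref{eq:main}. If $N\ge1$, it gives
$M=\Omega(\epsilon^{1-N/m})$, and $N/m-1>k$ because $|S_i|\ge T/4$. If $N\le0$,
then $k<0$ and the bound follows from $M\ge1$.

Let $N\ge1$ and let $\hat H$ be an $\epsilon$-approximant. Put
$v_j=E^{-1/2}W_{V,j}P$, so that $\|v_j\|_\infty\le1$, and let $a_j(X)$ be the
$\lambda_j$-weighted average of $v_j$ over $X$. Then
$\hat H=\hat F(\hat c_0+\sqrt E\,W_O\operatorname{Concat}_ja_j)$. The rows of $W_O$
and of the first layer of $\hat F$ have $1$-norm at most $E$, and the output row
of $\hat F$ has $1$-norm at most $M$. Hence
\begin{equation}\label{eq:lip}
  |\hat H(X)-\hat H(X')|\le L\max_j\|a_j(X)-a_j(X')\|_\infty,\qquad L=E^{5/2}M .
\end{equation}

\emph{Step 1: Tokens.}
For $i\ne i'$, the continuous function $\max\{f_i-z_i,\,f_{i'}-z_{i'}\}$ is
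positive on the compact cube. So for some $r>0$ the basins
$B_i=\{x:f_i(x)\le z_i+r\}$ are pairwise disjoint. Since $D\ge2$, no basin is the
whole cube, and the intermediate value theorem gives $f_i(B_i)=[z_i,z_i+r]$. Put
\[
  g_i(x)=F_0(z_1,\dots,z_{i-1},f_i(x),z_{i+1},\dots,z_D).
\]
Then $g_i(B_i)$ is an interval, and it has positive length because
$\partial_iF_0(z_1,\dots,z_D)\ne0$. Let $\ell$ be the least of these $D$ lengths;
it depends only on the target. Put $q=\lfloor\ell/(3N\epsilon)\rfloor$. We may
assume $q\ge1$, as otherwise \eqref{eq:main} is trivial. Choose a set
$G_i\subseteq B_i$ of $Nq$ tokens whose $g_i$-values are pairwise at least
$3\epsilon$ apart.

\emph{Step 2: A base sequence.}
For $j=1,\dots,s$ in turn, let $(y_j,t_j)$ maximize $\lambda_j$ over the finite
set
\[
  (G_1\cup\dots\cup G_D)\times\bigl([T]\setminus\{t_1,\dots,t_{j-1}\}\bigr).
\]
Rescale $\lambda_j$ so that $\lambda_j(y_j,t_j)=1$, which does not change $a_j$.
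Since $s<D$, some basin contains no $y_j$. Relabel so that it is $B_1$.

Put each $y_j$ at position $t_j$. Then, for $i=2,\dots,D$, put $x^{(i)}$ at an
empty position of $S_i$. As $|S_i|\ge s+D-1+N$ for all $i$, this is possible and
leaves a set $J\subseteq S_1$ of $N$ empty positions. Fill all empty positions,
including those in $J$, with $x^{(2)}$. The resulting sequence $X^0$ has no token
in $B_1$. On any sequence that agrees with $X^0$ outside $J$, every softmax
denominator is at least $1$, and $\bar z_i=z_i$ for all $i\ge2$.

\emph{Step 3: Separated sums.}
Assign to each $p\in G_1$ a position $t(p)\in J$, with $q$ tokens per position.
The contribution of $p$ to the denominators and numerators is
\[
  u(p)=\Bigl(\lambda_j(p,t(p)),\ \lambda_j(p,t(p))\,v_j(p,t(p))\Bigr)_{j=1}^s .
\]
It lies in $[-1,1]^m$, because $\lambda_j(p,t(p))\le1$ by the choice of
$(y_j,t_j)$. Write $u(A)=\sum_{p\in A}u(p)$, and call $A\subseteq G_1$ a
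\emph{selection} if it has exactly one token for each position in $J$. We claim
that distinct selections $A,A'$ satisfy
\begin{equation}\label{eq:sep}
  \eta:=\|u(A)-u(A')\|_\infty\ \ge\ \frac{\epsilon}{2L}.
\end{equation}

The sets $A\setminus A'$ and $A'\setminus A$ are nonempty, disjoint, and occupy
the same positions. Write the first into $X^0$ to get $X$, and the second into
$X^0$ to get $X'$. Only the newly written tokens lie in $B_1$, so $\bar z_1$ is
attained at one of them. Thus $H(X)=g_1(p)$ and $H(X')=g_1(p')$ for two different
tokens $p,p'\in G_1$. These values are at least $3\epsilon$ apart, so
$|\hat H(X)-\hat H(X')|\ge\epsilon$.

On the other hand, the denominators and numerators on $X$ and $X'$ differ by
exactly
\[
  u(A\setminus A')-u(A'\setminus A)=u(A)-u(A').
\]
Write $a_j(X)=V/Z$ and $a_j(X')=V'/Z'$ as numerator over denominator. Since
$Z\ge1$ and $\|a_j(X')\|_\infty\le1$,
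\[
  \|a_j(X)-a_j(X')\|_\infty
  =\frac{\|(V-V')+(Z'-Z)\,a_j(X')\|_\infty}{Z}\le2\eta .
\]
By \eqref{eq:lip} we get $\epsilon\le2L\eta$, which is \eqref{eq:sep}.

\emph{Step 4: Counting.}
There are $q^N$ selections, and their sums lie in $[-N,N]^m$. This box is covered
by at most $(1+4NL/\epsilon)^m$ half-open cubes of side $\epsilon/(2L)$. By
\eqref{eq:sep}, no two selections have sums in the same cube. Therefore
$q^N\le(1+4NL/\epsilon)^m$, which is \eqref{eq:main}.
\end{proof}

\begin{remark}
In Step 2, head $j$ is maximized over all unused positions, whereas \citet{yu}
maximize it over unused positions in $S_j$. Both arguments need the chosen weight
to dominate at the varying positions, which lie in $S_1$. The larger range
guarantees this even when the sets $S_i$ differ.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}\,(3)}

\paragraph{Proof Sketch.}
Attention copies the input, and two ReLU layers count the thresholds that lie
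below the minimum.

\begin{proof}
Let $P(x,t)=e_t\otimes x$, padded with zeros to dimension $n$. This encoder does
not depend on $\epsilon$. Take $\hat c_0=0$ and $W_{V,1}=W_O=I$. Attention is then
uniform, and $\hat F$ receives $(x(1),\dots,x(T))/T$. With
$q=\lceil1/\delta\rceil$, define
\[
  w_i=\sum_{j=1}^{q}\Bigl(\frac1q-\sum_{t\in S_i}
      \Bigl(\frac jq-\Psi_i(x(t))\Bigr)_+\Bigr)_+ .
\]
The $j$-th summand lies in $[0,1/q]$. It equals $1/q$ if $j\le q\mu_i$, and it
vanishes if $j\ge q\mu_i+1$. Hence
$\lfloor q\mu_i\rfloor\le qw_i\le\lceil q\mu_i\rceil$, which gives
\eqref{eq:goal}.

The function $\Phi(w)$ is a ReLU network with four hidden layers and a linear
output layer. Its hidden layers consist of the hidden units of the
$\Psi_i(x(t))$, the inner ReLUs above, the outer ReLUs above, and the hidden units
of $\Phi$. Their widths are $O(\delta^{-\gamma})$, $O(q)$, $O(q)$ and
$O(\delta^{-\gamma})$. Each unit of the third hidden layer has at most $T$ inputs,
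so the network has $O(q\delta^{-\gamma})=O(\epsilon^{-1-\gamma})$ parameters.
\end{proof}

\end{document}
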